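# How Much Independence Does the Large-Margin Lower Bound Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato, Srebro and Tishby showed that margin-error minimization needs $\Omega(k_\gamma)$ examples when the features are independent and sub-Gaussian, where $k_\gamma$ is the $\gamma$-adapted-dimension. We determine how much of this bound survives when the features are dependent. Four-wise independence preserves it, even with heavy tails. Under pairwise or three-wise independence the best possible bound is $\Theta(\sqrt{k_\gamma})$, and it rises to $\Theta(k_\gamma^{p/4})$ when linear forms have bounded $p$-th moments, $2<p\le4$. With no independence, and kurtosis at most $3+\eta$, it is $\Theta(\min\{k_\gamma,1/\eta\})$. For kernels of degree $r$ on the Boolean cube the linear bound holds, and its best constant is $(1+\sqrt2)^{-r}$ up to a power of $r$.

## 1 Introduction

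This paper asks when the covariance spectrum of a distribution forces large-margin learning to be slow. Sabato, Srebro and Tishby [1] introduced a function $k_\gamma$ of this spectrum. For independent sub-Gaussian features, they proved that the sample complexity of margin-error minimization satisfies

$$\Omega(k_\gamma)\le m(\epsilon,\gamma,D)\le \tilde O(k_\gamma/\epsilon^2).\tag{1}$$

The lower bound applies to each such marginal and to each way of labeling it.

In [2] the same authors extended the upper bound to all distributions, and showed by example that uncorrelated features are not enough for the lower bound. Much lies between uncorrelated and independent features. Kernel methods lie there, since the monomials of a polynomial kernel are dependent even when the inputs are independent.

For several families of marginals, we find the least sample complexity that a distribution with $k_\gamma\ge k$ can have. This is the best lower bound, in terms of $k_\gamma$, that holds throughout the family. As in [1], we regard the error level as a constant.

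| Assumption | Least sample complexity |
|---|---|
| Four-wise independent features | $\Theta(k)$ |
| Pairwise or three-wise independent features | $\Theta(\sqrt k)$ |
| The same, with $p$-th moments bounded in all directions, $2<p\le4$ | $\Theta(k^{p/4})$ |
| No independence, kurtosis at most $3+\eta$ in all directions | $\Theta(\min\{k,1/\eta\})$ |
| No independence, sub-Gaussian with relative moment $\sqrt{1+\eta}$ in all directions | $\Theta(\min\{k,1/\eta\})$ |
| Kernel of degree $r$ on the Boolean cube | $\min\{k,2^{\nu/2}\}$, up to a factor $2^{o(r)}$ |

In the first three rows, each feature has comparable $L_1$ and $L_2$ norms. In the third, the moment bound is a sufficiently large constant depending on $p$. In the last, $\nu$ is roughly the number of bits needed to form $k$ monomials of degree at most $r$.

Two events explain the table. A sample may contain an unusually *short* example, or a *collision* between two examples. Either can pin down the separator long before $k$ examples have been seen. Our constructions arrange for these events to happen early.

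For the lower bounds we use two criteria. The first replaces the smallest eigenvalue of the Gram matrix, used in [1], by the trace of its inverse. The second shows that, given any moment above two, short examples and strongly correlated pairs are the only obstructions. For kernels, we bound the probability of such a pair by a weighted Hausdorff–Young inequality on the cube.

### Related work

The closest work is [1, 2]. To our knowledge, the limits of their lower bound under intermediate assumptions have not been determined. The use of short examples in Section 4 comes from the counterexample in [2].

Known random matrix estimates can be combined with the eigenvalue criterion of [1]. Guédon, Litvak, Pajor and Tomczak-Jaegermann [3] control Gram matrices of vectors with dependent coordinates, given concentrated norms and more than four moments. The heavy-tailed bounds of Vershynin [4] and of Barzilai and Shamir [5] lose at least a logarithm. We need a bound with no such loss under four or fewer moments. We derive it from Tikhomirov's theorem on the largest singular value [6], using decoupling and order statistics as in [3, 6].

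Mei, Misiakiewicz and Montanari [7] use hypercontractivity to control kernel matrices asymptotically, at a fixed degree. Here we seek the optimal dependence on the degree. Kirshner and Samorodnitsky [8] obtain nearly sharp moment bounds for a polynomial in terms of its degree, its $L_2$ norm and its number of variables. Our inequality uses a different norm of the coefficients and does not involve the number of variables. Its proof follows Bonami's two-point method [9].

That four-wise independence controls the variance of a quadratic form is familiar from Alon, Matias and Szegedy [10]. Xia and Xiong [11] showed that it also yields the Marchenko–Pastur law for matrices built from linear codes. That result concerns the bulk of the spectrum and does not imply invertibility.

## 2 Problem setting and definitions

We use the setting of [1]. Let $(X,Y)\sim D$ take values in $\mathbb R^d\times\{\pm1\}$, with $\mathbb E\|X\|^2<\infty$. For $w$ in the Euclidean unit ball $\mathbf B$, put

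$$\ell(w)=\mathbb P[Y\langle w,X\rangle\le0],\qquad \ell_\gamma(w)=\mathbb P[Y\langle w,X\rangle\le\gamma],\qquad \ell^*_\gamma=\min_{w\in\mathbf B}\ell_\gamma(w).$$

**Definition 2.1.** A *margin-error minimization algorithm* receives $m$ labeled training examples and $m$ unlabeled test examples, all drawn independently. It returns a $w\in\mathbf B$ that minimizes the $\gamma$-margin loss on the training sample. The *sample complexity* $m(\epsilon,\gamma,D)$ is the least $m_0\ge1$ such that every such algorithm has expected test error at most $\ell^*_\gamma+\epsilon$ for all $m\ge m_0$.

**All lower bounds below assume $0<\epsilon\le\frac14-\ell^*_\gamma$.** They assume nothing else about the labels. They are witnessed by algorithms that ignore the test sample, while our upper bounds cover all algorithms in Definition 2.1.

The letters $c,C$ denote positive constants that may change from line to line. Subscripts show what they depend on. For a real random variable $\xi$, $\|\xi\|_p$ is its $L_p$ norm. For a matrix, $\|\cdot\|$ is the operator norm.

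### Families of distributions

The *features* are the coordinates of $X$ in some orthonormal basis.

**Definition 2.2.** The features are *$\kappa$-regular*, for $\kappa\ge1$, if $\mathbb EX_i=0$ and $\|X_i\|_2\le\kappa\|X_i\|_1$ for all $i$. The vector $X$ has *$L_p$ constant* $K\ge1$ if $\|\langle X,u\rangle\|_p\le K\|\langle X,u\rangle\|_2$ for all $u$.

Some condition like regularity is needed even for independent features, because very rare values can inflate the covariance without affecting learning. A sub-Gaussian feature with relative moment $\rho$, as in [1], has kurtosis at most $16\rho^4$. It is therefore $4\rho^2$-regular by Hölder's inequality. Every $X$ has $L_2$ constant 1.

When no independence is assumed, we use one of two conditions. Each has a parameter $\eta\in[0,1]$ and is required for all $u$:

$$\mathbb E\langle X,u\rangle^4\le(3+\eta)\big(\mathbb E\langle X,u\rangle^2\big)^2,\tag{K}$$

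$$\mathbb E e^{\langle X,u\rangle}\le\exp\big(\tfrac{1+\eta}2\,\mathbb E\langle X,u\rangle^2\big).\tag{S}$$

**Definition 2.3.** Let $x$ be uniform on a Boolean cube of any dimension, and let $\chi_S(x)=\prod_{i\in S}x_i$. A *kernel distribution of degree $r\ge1$* is the law of $X=(\sqrt{\lambda_S}\,\chi_S(x))_{|S|\le r}$, for arbitrary weights $\lambda_S\ge0$.

The kernel $(1+\langle x,x'\rangle)^r$ is one example. We write $\binom j{\le r}=\sum_{i\le r}\binom ji$ and

$$\nu(k,r)=\max\Big\{j:\ \binom j{\le r}\le2k\Big\}.$$

## 3 The $\gamma$-adapted-dimension as a trace

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\mathbb EXX^\top$. The adapted dimension of [1] is

$$k_\gamma=\min\Big\{k\ge1:\ \sum_{i>k}\lambda_i\le\gamma^2k\Big\}.$$

We work in a basis that diagonalizes $\Sigma$. For kernel features, and for centered pairwise independent features, we use the feature basis. Define

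$$T=\operatorname{diag}\big(\max\{\lambda_i,\gamma^2\}^{-1/2}\big),\qquad V=TX,\qquad a_i=\min\{1,\lambda_i/\gamma^2\},\qquad L=\sum_ia_i.$$

Then $\|T\|\le1/\gamma$ and $A:=\mathbb EVV^\top=\operatorname{diag}(a_i)\preceq I$. Independence properties and all the conditions of Section 2 pass from $X$ to $V$.

**Lemma 3.1.** If $k_\gamma\ge2$, then $L\ge k_\gamma/2$.

*Proof.* Put $k=k_\gamma$. If $\lambda_k\ge\gamma^2$, then $L\ge k$. Otherwise $L\ge\gamma^{-2}\sum_{i\ge k}\lambda_i>k-1$, by the minimality of $k$. ∎

Our lower bounds are trivial when $k_\gamma=1$, so their proofs assume $L\ge k_\gamma/2$.

## 4 Sample complexity upper bounds from short examples and collisions

In all our examples the label is one feature, and the remaining features are independent of it.

**Lemma 4.1.** Let $Z\in\mathbb R^d$ satisfy $\mathbb EZZ^\top=I$ and $\|Z\|\le R$. Let $Y$ be a uniform sign independent of $Z$, and put $X=(Y,Z)$ and $\gamma=R/\sqrt{1+R^2}$. Then $\ell^*_\gamma=0$ and $k_\gamma\ge d/2$. Moreover, for $0<\epsilon\le1/4$:

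1. $m(\epsilon,\gamma,D)\le Cd/\epsilon^2$.
2. If $\mathbb P[Z=0]=\pi>0$, then $m(\epsilon,\gamma,D)\le\lceil\ln(1/\epsilon)/\pi\rceil$.
3. If $Z$ is a function of a uniform element of a finite set $\Omega$, then $m(\epsilon,\gamma,D)\le15\sqrt{|\Omega|}\,\ln(1/\epsilon)$.

*Proof.* The first basis vector has margin $1>\gamma$. So $\ell^*_\gamma=0$, and every minimizer $w=(w_0,w')$ has margin above $\gamma$ on all training examples. Since $\Sigma=I$ and $\gamma<1$, we have $d+1-k_\gamma\le k_\gamma$.

Part 1 is the VC bound for halfspaces [12]: the largest difference between training and test error has expectation at most $C\sqrt{d/m}$.

For the other parts, suppose that $w_0>\gamma$. Then

$$|\langle w',Z\rangle|\le R\sqrt{1-w_0^2}<\gamma<w_0,$$

so $w$ makes no errors. A training example with $Z=0$ forces $w_0>\gamma$, which proves part 2.

Two training examples with the same value $z$ of $Z$ and opposite labels give $w_0\pm\langle w',z\rangle>\gamma$. They too force $w_0>\gamma$. Split the sample into blocks of size $b=\lceil2\sqrt{|\Omega|}\rceil$. A block repeats an element of $\Omega$ with probability at least $1-e^{-b(b-1)/(2|\Omega|)}\ge1/2$. Its first repeated pair has opposite labels with probability $1/2$. Hence $\lceil4\ln(1/\epsilon)\rceil$ blocks all fail with probability at most $\epsilon$, which proves part 3. ∎

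The margin is taken this close to 1 only to handle algorithms that see the test points. For the other algorithms one may fix $\gamma=(1+\epsilon/2)^{-1/2}$, whatever the dimension. Then $w_0>\gamma$ implies $\ell(w)\le(1-\gamma^2)/\gamma^2=\epsilon/2$ by Chebyshev's inequality.

To make collisions early, we need many features on a small probability space. Bourgain's $\Lambda(p)$ theorem [13] supplies them. It states that, for $p>2$, any $N$ orthonormal functions bounded by 1 contain at least $N^{2/p}$ functions on whose span $\|f\|_p\le C_p\|f\|_2$. For $p=2$ the statement is trivial.

**Theorem 4.2 (Upper bounds).** Let $k\ge1$ be an integer and $0<\epsilon\le1/4$. In each of the following cases there are $D$ and $\gamma$ with $\ell^*_\gamma=0$, $k_\gamma\ge k$, and the stated properties.

**(a)** For $2\le p\le4$: the features are three-wise independent uniform signs, $X$ has $L_p$ constant $C_p$, and $m(\epsilon,\gamma,D)\le Ck^{p/4}\ln(1/\epsilon)$.

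**(b)** For $0\le\eta\le1$: both (K) and (S) hold, and $m(\epsilon,\gamma,D)\le C_\epsilon\min\{k,1/\eta\}$. When $\eta=0$ the features are independent uniform signs.

**(c)** For $r\ge1$: $X$ has a kernel distribution of degree $r$, and $m(\epsilon,\gamma,D)\le C_\epsilon\min\{k,2^{\nu(k,r)/2}\}$.

*Proof.* We apply Lemma 4.1 with $d=2k$.

(a) Let $j$ be the least integer with $2^{2j/p}\ge d$. Use Bourgain's theorem to choose $d$ characters $\chi_S$ on $\{\pm1\}^j$. Let $Z$ have coordinates $x_0\chi_S(x)$, where $x_0$ is one more uniform sign.

A product of one, two or three distinct features is a nonconstant character, so it has mean zero. Thus the features are three-wise independent. Multiplying by $x_0$ does not change the $L_p$ constant, and adding the feature $Y$ increases it by at most 1. Finally $|\Omega|=2^{j+1}\le4d^{p/2}$, and part 3 applies.

(b) Put $\pi=\eta/(3+\eta)$. With probability $\pi$ let $Z=0$. Otherwise let $Z$ be a uniform sign vector multiplied by $(1-\pi)^{-1/2}$. Then

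$$\mathbb E\langle Z,u\rangle^4\le(3+\eta)\|u\|^4,\qquad \mathbb Ee^{\langle Z,u\rangle}\le e^{(1+\eta/3)\|u\|^2/2}.$$

Both inequalities persist when the independent sign $Y$ is added as a coordinate. Apply parts 1 and 2.

(c) Let $Z$ consist of $d$ distinct monomials of degree at most $r$ in $\nu(k,r)+1$ bits, and let $Y$ be another input bit. Apply parts 1 and 3. ∎

The next three sections show that these examples are extremal.

## 5 Sample complexity lower bounds using the inverse Gram matrix

In [1] the lower bound comes from realizing every labeling of a double sample. It suffices to realize a random one, and for this the trace of the inverse Gram matrix is enough. Let $G_n$ be the Gram matrix of $n$ independent copies of $V$.

**Theorem 5.1.** Suppose that for every integer $n$ with $2\le n\le n_*$,

$$\mathbb P\big[G_n\text{ is invertible and }\operatorname{tr}G_n^{-1}\le\tfrac18\big]\ge\tfrac34.\tag{2}$$

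Then $m(\epsilon,\gamma,D)\ge n_*/2$.

*Proof.* We may assume $m:=\lfloor n_*/2\rfloor\ge1$. Draw $2m$ examples $(x_i,y_i)$, and call the two halves $S$ and $S'$. Say that $t\in\{\pm1\}^{2m}$ is *realized* if some $w\in\mathbf B$ has $t_iy_i\langle w,x_i\rangle>\gamma$ for all $i$.

Work on the event in (2) with $n=2m$. Let $M$ have rows $y_iTx_i$, and put $\Gamma=MM^\top$. Then $\operatorname{tr}\Gamma^{-1}=\operatorname{tr}G_{2m}^{-1}\le1/8$. The vector $v=M^\top\Gamma^{-1}t$ satisfies $Mv=t$ and $\|v\|^2=t^\top\Gamma^{-1}t$. If $\|v\|<1$, then $w=\gamma Tv/\|v\|$ realizes $t$.

Take $t=(\zeta,-\zeta)$ with $\zeta$ uniform in $\{\pm1\}^m$. Since $\mathbb E\,tt^\top\preceq2I$, we have $\mathbb E_\zeta\, t^\top\Gamma^{-1}t\le1/4$. By Markov's inequality and (2), $t$ is realized with overall probability at least $9/16$. Exchanging examples $i$ and $m+i$ preserves the law of the sample. So the fixed vector that equals $1$ on $S$ and $-1$ on $S'$ is also realized with probability at least $9/16$.

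We finish by comparing $w$ with $-w$, as in [2]. Let $F(S)$ be the supremum of $\ell(w)$ over the rational minimizers of the margin loss on $S$. Rational minimizers exist because the margin constraints are strict. For the same reason, on the event just described we may take the realizing $w$ to be rational. Then $w$ is a minimizer for $S$, $-w$ is a minimizer for $S'$, and

$$F(S)+F(S')\ge\ell(w)+\ell(-w)\ge1.$$

Hence $\mathbb EF(S)\ge9/32$. Consider the algorithm that returns the first rational minimizer, in a fixed enumeration, with $\ell(w)>F(S)-1/64$. Its expected error exceeds $1/4\ge\ell^*_\gamma+\epsilon$. Therefore $m(\epsilon,\gamma,D)\ge m+1$. ∎

**Lemma 5.2.** Condition (2) holds if every fixed subspace $E$ of dimension less than $n$ satisfies

$$\mathbb P\big[\operatorname{dist}(V,E)^2<8n\big]\le\frac1{4n}.$$

*Proof.* By independence and a union bound, with probability at least $3/4$ each of the $n$ vectors has squared distance at least $8n$ from the span of the others. The diagonal entries of $G_n^{-1}$ are the reciprocals of these squared distances. (This is the negative second moment identity; see [14].) ∎

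## 6 Lower bounds under four-wise independence or small kurtosis

We first show that pairwise independence makes short examples rare.

**Lemma 6.1.** Let the features be pairwise independent and $\kappa$-regular. If $b_i\in[0,1]$ and $W=\sum_ib_ia_i>0$, then

$$\mathbb P\Big[\sum_ib_iV_i^2<\frac W{4\kappa^2}\Big]\le\frac{4\kappa^2}W.$$

*Proof.* The variable $R=\sum_ib_i\sqrt{a_i}\,|V_i|$ has mean at least $W/\kappa$ and variance at most $\sum_ib_i^2a_i^2\le W$. By Cauchy–Schwarz, $R^2\le W\sum_ib_iV_i^2$. So the event implies $R<W/(2\kappa)$, and Chebyshev's inequality applies. ∎

**Theorem 6.2 (Four-wise independence).** If the features are four-wise independent and $\kappa$-regular, then

$$m(\epsilon,\gamma,D)\ge\frac{k_\gamma}{512\,\kappa^2}.$$

*Proof.* Put $B=L/\kappa^2$ and let $2\le n\le B/128$. Let $P$ be the orthogonal projection onto a subspace $E$ of dimension less than $n$. Then

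$$\operatorname{dist}(V,E)^2=\sum_i(1-P_{ii})V_i^2-Q,\qquad Q=2\sum_{i<j}P_{ij}V_iV_j.$$

We have $\sum_i(1-P_{ii})a_i\ge L-n\ge L/2$. By Lemma 6.1, the first sum is at least $B/8$ except with probability $8/B$.

Four-wise independence and centering make the products $V_iV_j$, $i<j$, orthogonal in $L_2$. Thus

$$\mathbb EQ^2=4\sum_{i<j}P_{ij}^2a_ia_j\le2\operatorname{tr}P^2\le2n,$$

and $\mathbb P[Q>B/16]\le512n/B^2\le4/B$.

So the squared distance is at least $B/16\ge8n$, except with probability $12/B\le1/(4n)$. Lemma 5.2 and Theorem 5.1 give $m(\epsilon,\gamma,D)\ge B/256$. Now apply Lemma 3.1. ∎

This contains the sample complexity lower bound of [1], and it uses no moment of a feature above the second.

**Theorem 6.3 (No independence).** If $X$ satisfies (K) or (S), then

$$m(\epsilon,\gamma,D)\ge c\min\{k_\gamma,1/\eta\}.$$

*Proof.* Let $2\le n\le c\min\{L,1/\eta\}$ with $c$ small, and let $\dim E<n$. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and put $M=\Pi A\Pi$ and $W=\operatorname{tr}M$. Then $W\ge L/2\ge8$, $M\preceq I$ and $\operatorname{tr}M^2\le W$. The variable $\Phi=\|\Pi V\|^2/W$ has mean 1. We claim that

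$$\mathbb P[\Phi<1/2]\le C(\eta+1/L).\tag{3}$$

Let $g$ be an independent standard Gaussian vector.

**Case I: (K) holds.** Apply it to $V$ with $u=\Pi g$, and average over $g$:

$$3\,\mathbb E\|\Pi V\|^4\le(3+\eta)\,\mathbb E(g^\top Mg)^2\le(3+\eta)(W^2+2W).$$

Hence $\operatorname{Var}\Phi\le\eta/3+3/W$, and Chebyshev's inequality gives (3).

**Case II: (S) holds.** Apply it with $u=\sqrt{2/W}\,\Pi g$, and average over $g$:

$$\mathbb Ee^\Phi\le\det\Big(I-\frac{2(1+\eta)}WM\Big)^{-1/2}\le e^{1+\eta+8/W}.$$

Here we used $-\ln(1-y)\le y+y^2$ on $[0,1/2]$. It follows that $\mathbb E[e^{\Phi-1}-\Phi]\le e^{\eta+8/W}-1$. The function $e^{y-1}-y$ is nonnegative, and it exceeds $1/10$ for $y\le1/2$. Markov's inequality gives (3).

For small $c$, the right side of (3) is at most $1/(4n)$, and $W/2\ge8n$. Apply Lemma 5.2 and Theorem 5.1. ∎

## 7 Lower bounds for pairwise independent features and for kernels

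Under pairwise independence, a fixed subspace of small dimension can carry too much mass for Lemma 5.2 to be useful. We use instead the following theorem, which bounds the off-diagonal part of a Gram matrix in terms of its largest entry. It is proved in Appendix A.1.

**Theorem 7.1.** For each $q>2$ there is $C_q\ge1$ with the following property. Let $U_1,\dots,U_n$ be i.i.d. vectors with $\|U_i\|\le1$ and $\|\langle U_i,u\rangle\|_q\le\sigma$ for all unit $u$. Put $H_{ij}=\langle U_i,U_j\rangle$ for $i\ne j$, and $H_{ii}=0$. Then for every $\mu>0$ and every integer $N$ with $n\le N\le\sigma^{-2}$,

$$\mathbb P\Big[\max_{i,j}|H_{ij}|\le\mu\ \text{ and }\ \|H\|>C_q\big(\mu+\sigma\sqrt N\big)\Big]\le\frac{C_q}N.$$

**Corollary 7.2.** For each $q>2$ there are $\theta,c_q\in(0,1)$ with the following property. Let $X$ have $L_q$ constant $K$, and let $b>0$. Put $U=V/\|V\|$ if $\|V\|^2\ge b$, and $U=0$ otherwise. With $U'$ an independent copy of $U$, put

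$$\pi_1=\mathbb P[\|V\|^2<b],\qquad\pi_2=\mathbb P[|\langle U,U'\rangle|>\theta].$$

Then

$$m(\epsilon,\gamma,D)\ge c_q\min\Big\{\frac b{K^2},\ \frac1{\pi_1},\ \frac1{\sqrt{\pi_2}}\Big\}.$$

*Proof.* Take $\theta=1/(4C_q)$, and let $n\ge2$ be at most a small constant times the minimum. Apply Theorem 7.1 with $\sigma=K/\sqrt b$, $\mu=\theta$ and $N=\lceil12C_q\rceil n$. If the constant is small enough, then $\sigma\sqrt N\le\theta$ and $n\pi_1+n^2\pi_2\le1/6$.

So with probability at least $3/4$, all $n$ copies of $V$ have squared norm at least $b$, and $\|H\|\le1/2$. Let $\Delta$ be the diagonal matrix of their norms. Then $G_n=\Delta(I+H)\Delta\succeq(b/2)I$, and $\operatorname{tr}G_n^{-1}\le2n/b\le1/8$. Apply Theorem 5.1. ∎

**Theorem 7.3 (Pairwise independence).** Let the features be pairwise independent and $\kappa$-regular. If $X$ has $L_p$ constant $K$, where $2\le p\le4$, then

$$m(\epsilon,\gamma,D)\ge c_p\Big(\frac{k_\gamma}{\kappa^2K^2}\Big)^{p/4}.$$

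In particular, $m(\epsilon,\gamma,D)\ge c\sqrt{k_\gamma}/\kappa$ with no assumption on higher moments.

*Proof.* Take $b=L/(4\kappa^2)$, so that $\pi_1\le1/b$ by Lemma 6.1. We may assume $b\ge K^2$, since otherwise the claim follows from $m(\epsilon,\gamma,D)\ge1$.

If $p>2$, conditioning on $U'$ gives $\pi_2\le(K/(\theta\sqrt b))^p$. Corollary 7.2 with $q=p$ proves the claim.

If $p=2$, then $\mathbb E\|H\|^2\le\sum_{i\ne j}\mathbb EH_{ij}^2\le n^2/b$. Let $n\le\sqrt b/16$. Except with probability $n/b+4n^2/b\le1/4$, all squared norms are at least $b$ and $\|H\|\le1/2$. Conclude as in Corollary 7.2. ∎

For kernels we use Bonami's inequality [9]: a polynomial $f$ of degree at most $r$ on the cube satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$. With $q=4$, the argument just given yields $m(\epsilon,\gamma,D)\ge c\,3^{-r}k_\gamma$. To reach the optimal base we need a better estimate of $\pi_2$. It comes from the following inequality, proved in Appendix A.2.

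**Theorem 7.4.** Let $s\ge100$, $0<\alpha\le7$ and $\beta\ge1$ satisfy

$$(1+1/\beta)^\alpha\,(1+e^{-s/50})\le2.\tag{4}$$

Put $u=s/(s-\alpha)$ and $\tau=\beta^{\alpha/(s-\alpha)}$. Then every real function $f=\sum_S\hat f(S)\chi_S$ on a Boolean cube satisfies

$$\|f\|_s^u\le\sum_S\tau^{|S|}\,|\hat f(S)|^u.$$

**Theorem 7.5 (Kernels).** For every $\delta\in(0,1]$, every kernel distribution of degree $r$ satisfies

$$m(\epsilon,\gamma,D)\ge c_\delta\min\big\{(1+\delta)^{-r}k_\gamma,\ \ r^{-C_\delta}\,2^{\nu/2}\big\},\qquad\nu=\nu(k_\gamma,r).$$

*Proof.* Constants in this proof may depend on $\delta$. We have $V_S=\sqrt{a_S}\,\chi_S(x)$, so $\|V\|^2=L$ always. Apply Corollary 7.2 with $q=2+\delta$ and $b=L$. Then $\pi_1=0$, and Bonami's inequality allows $K^2=(1+\delta)^r$. Since $r^{-C}\ge c(1+\delta)^{-r}$, it suffices to prove

$$\pi_2\le Cr^C\max\{2^{-\nu},L^{-2}\}.\tag{5}$$

Let $f=\sum_Sa_S\chi_S$. The coordinatewise product of two independent inputs is uniform, so $\pi_2=\mathbb P[|f|>\theta L]$. By Lemma 3.1, $L\ge\frac14\binom\nu{\le r}$.

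**Case I: $\nu\le2r$.** Here $L\ge2^\nu/8$. Since $\mathbb Ef^2\le L$, we get $\pi_2\le1/(\theta^2L)\le C2^{-\nu}$.

**Case II: $\nu>2r$.** Put

$$j=\min\{\nu,10r\},\qquad\beta=\frac{j-r}r\in(1,9],\qquad s=100+50\ln r,\qquad L_0=\frac14\binom jr\le L.$$

Choose $\alpha$ to give equality in (4). Then $0<\alpha\le\ln2/\ln(10/9)<7$. Since $a_S^u\le a_S$, Theorem 7.4 gives $\mathbb E|f|^s\le\beta^{\alpha r}L^{s-\alpha}$. Hence

$$\pi_2\le\theta^{-s}(\beta^r/L)^\alpha.$$

The number $r$ is a mode of the binomial distribution with parameters $j$ and $r/j$, so it has probability at least $1/(j+1)$. This says that $\binom jr\ge\beta^r(1+1/\beta)^j/(j+1)$. Using equality in (4) and $e^{-s/50}\le1/r$, we obtain

$$\pi_2\le\theta^{-s}(4j+4)^7\Big(1+\frac1r\Big)^j\,2^{-j}\Big(\frac{L_0}L\Big)^\alpha\le Cr^C\,2^{-j}\Big(\frac{L_0}L\Big)^\alpha.$$

If $j=\nu$, this proves (5). Otherwise $j=10r$ and $\beta=9$, so $\alpha\ge2$. Also $L_0\le(10e)^r\le2^{j/2}$. Thus $2^{-j}(L_0/L)^\alpha\le L^{-2}$, and (5) holds again. ∎

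**Corollary 7.6 (The best constant for degree $r$).** Fix $0<\epsilon\le1/4$. Let $c^*(r)$ be the infimum of $m(\epsilon,\gamma,D)/k_\gamma$ over all kernel distributions of degree $r$, labelings and margins with $\ell^*_\gamma\le\frac14-\epsilon$. Then

$$c\,r^{-C}(1+\sqrt2)^{-r}\ \le\ c^*(r)\ \le\ C\,r\,(1+\sqrt2)^{-r}\ln(1/\epsilon).$$

*Proof.* Put $\beta=1+\sqrt2$, so that $1+1/\beta=\sqrt2$. By the definition of $\nu$ and the binomial theorem,

$$2k_\gamma<\binom{\nu+1}{\le r}\le\beta^r(1+1/\beta)^{\nu+1}=\beta^r\,2^{(\nu+1)/2}.$$

So $2^{\nu/2}\ge\beta^{-r}k_\gamma$. Since $2<\beta$, Theorem 7.5 with $\delta=1$ gives the lower bound.

For the upper bound, let $Z$ consist of all $d=\binom jr$ monomials of degree exactly $r$ in $j=\lfloor(2+\sqrt2)r\rfloor$ bits. The number $r$ is a mode of the binomial distribution with parameters $j$ and $1-1/\sqrt2$. Therefore $d\,\beta^{-r}2^{-j/2}\ge1/(j+1)$. Apply part 3 of Lemma 4.1, with $|\Omega|=2^j$ and $k_\gamma\ge d/2$. ∎

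## 8 Summary and consequences

Theorem 4.2, together with Theorems 6.2, 6.3, 7.3 and 7.5, gives every row of the table in the introduction.

**Where the adapted dimension is tight.** The upper bound in (1) holds for all distributions [2]. So the full characterization (1) holds in each of the following cases:

- regular four-wise independent features;
- kurtosis at most 3 in every direction;
- regular pairwise independent features with bounded kurtosis in every direction;
- kernels of any fixed degree on the cube.

Four-wise independence cannot be weakened to three-wise, and the kurtosis bound 3 cannot be raised to any larger constant. In the third case, neither pairwise independence nor bounded kurtosis suffices alone.

**The direction of the separator can matter.** For independent features, [1] deduces from (1) that the direction of the best separator has a limited effect on the sample complexity. This fails for three-wise independent signs.

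Let $d=2^j$ and $\gamma=\sqrt{d/(d+1)}$. Let $X$ consist of a sign $y$ and the $d$ features $x_0\chi_S(x)$, $S\subseteq\{1,\dots,j\}$, with all bits independent and uniform. If the label is the feature $y$, Lemma 4.1 gives $m(\epsilon,\gamma,D)=O(\sqrt d\ln(1/\epsilon))$.

Suppose instead that the label is the feature $x_0$, so that again $\ell^*_\gamma=0$. Let $h$ equal $1$ on the observed values of $x$ and $-1$ elsewhere. By Parseval's identity $w=(0,\hat h)$ is a unit vector, and $\langle w,X\rangle=x_0h(x)$. It has no margin errors on the training sample, and its error is at least $1-m/d$. Hence $m(\epsilon,\gamma,D)\ge(1-\epsilon)d$.

Thus, on one isotropic marginal and at one margin, two coordinate directions have quadratically different sample complexities.

**What remains open.** Like [1], we study the worst minimizer of the margin loss and do not seek the sharp dependence on $\epsilon$. For kernels, we have not determined the power of $r$ in Corollary 7.6, or whether the factor $(1+\delta)^{-r}$ in Theorem 7.5 can be removed.

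## A Proofs

### A.1 Proof of Theorem 7.1

Constants in this section depend only on $q$, unless stated otherwise. We use the following special case of Tikhomirov's theorem, in which the sample size is twice the dimension.

**Theorem A.1 ([6, Theorem 1]).** Let $q>2$ and $B\ge1$. Let $W_1,\dots,W_{2N}$ be i.i.d. centered vectors in $\mathbb R^N$ with identity covariance, such that $\mathbb E|\langle W_i,u\rangle|^q\le B$ for all unit $u$. Then, with probability at least $1-1/N$,

$$\Big\|\sum_iW_iW_i^\top\Big\|\le C_{q,B}\Big(\max_i\|W_i\|^2+N\Big).$$

We first remove the assumptions on the mean and covariance.

**Lemma A.2.** Let $Z\in\mathbb R^N$ satisfy $\|Z\|\le R$ and $\|\langle Z,u\rangle\|_q\le\sigma'$ for all unit $u$. A matrix whose rows are at most $N$ independent copies of $Z$ has norm at most $C(R+\sigma'\sqrt N)$, with probability at least $1-2/N$.

*Proof.* The case $\sigma'=0$ is trivial, so rescale to $\sigma'=1$. Then $M=\mathbb EZZ^\top\preceq I$. Let $\xi$ be a uniform sign and $\zeta$ a uniform sign vector, independent of each other and of $Z$. Put

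$$W^\pm=\xi Z\pm(I-M)^{1/2}\zeta.$$

Both vectors are centered, have identity covariance, and have norm at most $R+\sqrt N$. By Khintchine's inequality, $\|\langle W^\pm,u\rangle\|_q\le1+\sqrt q$ for unit $u$. Apply Theorem A.1 to each, and use $\xi Z=(W^++W^-)/2$. Deleting rows or changing their signs does not increase the norm. ∎

**Lemma A.3.** In the setting of Theorem 7.1, with probability at least $1-C/N$, every row of $H$ has Euclidean norm at most $C(\max_{i,j}|H_{ij}|+\sigma\sqrt N)$.

*Proof.* Fix $a\in(1/q,1/2)$ and put $j_0=\lceil3/(aq-1)\rceil$. Given $U_i$, the off-diagonal entries of row $i$ are independent and have $L_q$ norm at most $\sigma$. Let $h_1\ge h_2\ge\cdots$ be their absolute values. Markov's inequality and a union bound give

$$\mathbb P\big[h_j>\sigma(eN/j)^a\big]\le\binom Nj(eN/j)^{-aqj}\le(eN/j)^{-(aq-1)j}.$$

The function $(eN/j)^j$ increases on $[1,N]$. So for $j_0\le j\le N$, the right side is at most $(j_0/N)^3$.

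Take a union bound over all rows and all such $j$. Except with probability $j_0^3/N$, every row has squared norm at most

$$j_0h_1^2+\sigma^2\sum_{j\le N}(eN/j)^{2a}\le j_0h_1^2+\frac{e}{1-2a}\,\sigma^2N.\qquad∎$$

*Proof of Theorem 7.1.* Put $t=\sigma\sqrt N\le1$ and $R=C(\mu+t)$, with $C$ from Lemma A.3. Let $\mathcal E$ be the event that all rows of $H$ have norm at most $R$. By Lemma A.3, it suffices to bound $\|H\|$ on $\mathcal E$, outside an event of probability $C/N$.

Fix $I\subseteq\{1,\dots,n\}$. Let $H^I$ keep the entries $H_{ij}$ with $i\in I$ and $j\notin I$, and be zero elsewhere. Let $M_I$ be the matrix with rows $U_j$, $j\notin I$. Then

$$\|H^I\|\le\|H\|,\qquad\|M_I\|^2\le1+\|H\|.$$

Given $M_I$, the vectors

$$Z_i=M_IU_i\cdot\mathbf 1\big[\|M_IU_i\|\le R\big],\qquad i\in I,$$

are i.i.d. After padding with zeros to dimension $N$, they satisfy the hypotheses of Lemma A.2 with $\sigma'=\sigma\|M_I\|$. Call $I$ *bad* if the conclusion of that lemma fails. Each $I$ is bad with probability at most $2/N$.

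On $\mathcal E$ the truncation has no effect, because $M_IU_i$ is part of row $i$ of $H$. So on $\mathcal E$, every $I$ that is not bad satisfies

$$\|H^I\|\le C\big(R+t\sqrt{1+\|H\|}\big).$$

By Markov's inequality, except with probability $16/N$, at most one eighth of the sets $I$ are bad. The matrix $H$ is four times the average of $H^I$ over all $I$. Therefore

$$\|H\|\le4C\big(R+t\sqrt{1+\|H\|}\big)+\tfrac12\|H\|.$$

Solving this inequality gives $\|H\|\le C'(R+t+t^2)\le C_q(\mu+t)$. ∎

### A.2 Proof of Theorem 7.4

Note that $\tau\ge1$, $1<u<2$ and $s/u=s-\alpha$. We start with one bit.

**Lemma A.4.** For real $a,b$ and a uniform sign $\xi$,

$$\mathbb E|a+b\xi|^s\le\big(|a|^u+\tau|b|^u\big)^{s-\alpha}.$$

*Proof.* The left side is symmetric in $|a|$ and $|b|$. The right side is smaller when $\tau$ multiplies the smaller of the two. By homogeneity, it therefore suffices to prove $\varphi(x)\le\psi(x)$ for $0\le x\le1$, where

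$$\varphi(x)=\frac{(1+x)^s+(1-x)^s}2,\qquad\psi(x)=(1+\tau x^u)^{s-\alpha}.$$

Since $(1-x)/(1+x)\le e^{-2x}$,

$$\varphi(x)\le(1+x)^s\,\frac{1+e^{-2sx}}2.\tag{6}$$

**Case I: $x\ge1/100$.** Hölder's inequality with exponents $u$ and $s/\alpha$ gives

$$1+x=1+(\beta^{\alpha/s}x)\,\beta^{-\alpha/s}\le(1+\tau x^u)^{1/u}(1+1/\beta)^{\alpha/s}.$$

Thus $(1+x)^s\le\psi(x)(1+1/\beta)^\alpha$. Combine this with (6) and (4).

**Case II: $1/s\le x\le1/100$.** By (6), $\varphi(x)\le0.57(1+x)^s$. The weighted arithmetic–geometric mean inequality gives

$$\frac{1+x\cdot x^{u-1}}{1+x}\ge x^{(u-1)x/(1+x)}\ge x^{(u-1)x}.$$

We have $(u-1)(s-\alpha)=\alpha$, and $x^x/(1+x)\ge0.94$ on $(0,1/100]$. Hence

$$\psi(x)\ge(1+x)^s\Big(\frac{x^x}{1+x}\Big)^\alpha\ge0.94^7(1+x)^s\ge0.64\,(1+x)^s.$$

**Case III: $x\le1/s$.** We have $\varphi(x)\le\cosh(sx)\le e^{s^2x^2/2}$. Also $x^{2-u}\le s^{u-2}$, and $s^{u-1}\le s^{7/(s-7)}\le1.5$ for $s\ge100$. Hence $\ln\varphi(x)\le0.75\,sx^u$. On the other hand,

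$$\ln\psi(x)\ge(s-7)\,\frac{x^u}{1+x^u}\ge0.9\,sx^u.\qquad∎$$

*Proof of Theorem 7.4.* We use induction on the number of bits. For a constant function the claim is an equality. Otherwise write $f=g+x_jh$, where $x_j$ is the last bit and $g,h$ do not depend on it. Apply Lemma A.4 to $x_j$ with the other bits fixed, and then the triangle inequality in $L_{s/u}$:

$$\|f\|_s^u\le\big\|\,|g|^u+\tau|h|^u\big\|_{s/u}\le\|g\|_s^u+\tau\|h\|_s^u.$$

The induction hypothesis for $g$ and $h$ bounds the right side by $\sum_S\tau^{|S|}|\hat f(S)|^u$. ∎
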